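# Safety of Continuous-Time Parametric Timed Automata with Real Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The safety problem for a parametric timed automaton asks whether its parameters can be chosen so that no bad location is reachable. For integer or rational parameters the problem is recursively enumerable, and for integer parameters it is decidable when only one clock is compared with them. We determine how hard the problem is for real parameters. It is $\Sigma^1_1$-complete, already for automata with two clocks, only one of which is compared with parameters, and a fixed (large) number of parameters. The number of clocks is optimal. The proof shows that, with the help of auxiliary parameters, the safety of such automata can enforce polynomial equations as well as membership in a Cantor set. As a consequence, some of these automata have a safe valuation but no computable, or even hyperarithmetical, one.

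## 1 Introduction

Timed automata [1] describe real-time systems whose timing constants are known. In the parametric timed automata of Alur, Henzinger and Vardi [2], some of the constants are left open. A clock is called *parametric* if it is compared with such a parameter, and *nonparametric* otherwise.

Beneš, Bezděk, Larsen and Srba [5] distinguish two problems for this model. *Reachability* asks for a parameter valuation that makes the language nonempty, and *safety* asks for one that makes it empty. For integer parameters and continuous time, they prove both problems decidable with one parametric clock and undecidable with three. For real parameters their table of results simply reads "undecidable". They also remark that safety conceals an alternation of quantifiers: *some* valuation must be good for *all* runs.

We ask what this alternation costs. Over the integers or the rationals both problems are recursively enumerable, because the valuations can be tried one by one. Over the reals, reachability stays recursively enumerable, while safety turns out not even to be arithmetical.

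Our results, shown in Table 1, concern automata with one parametric and one nonparametric clock. We prove that (i) using auxiliary real parameters, their safety can enforce any system of polynomial constraints with integer coefficients, as well as membership in a certain Cantor set, and (ii) their safety problem over the reals is $\Sigma^1_1$-complete, even for a fixed number of parameters.

**Table 1.** The safety problem in continuous time (new results in bold)

| | integer parameters | real parameters |
|---|---|---|
| 1 clock | decidable | decidable |
| 1 parametric and $n\ge1$ nonparametric clocks | decidable [5] | **$\Sigma^1_1$-complete** |
| unrestricted | undecidable [5], in $\Sigma^0_1$ | **$\Sigma^1_1$-complete** |

*Related work.* Miller [11] proved reachability undecidable for a rational parameter with one parametric and three nonparametric clocks. The survey [3] lists the cases of one or two nonparametric clocks as open. André, Lime and Roux [4] proved that the complement of safety, known as EF-universality, is undecidable for rational parameters.

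For two parametric clocks and one integer parameter, discrete-time reachability is decidable [8] and EXPSPACE-complete [9]. The closest work to ours is that of Tan and Wang [15], who recently showed that a second integer parameter makes it $\Sigma^0_1$-complete. They verify products of integers using interval exchanges with flips, renormalised by a matrix with two growth rates. Section 4 also exploits a second eigenvalue of a renormalisation. Our multiplication, however, acts on reals and rests on linear independence over $\mathbb Q$.

All the problems above lie within the first level of the arithmetical hierarchy, and we know of no earlier lower bound beyond that level for safety, with any number of clocks. Universality of timed Büchi automata is $\Pi^1_1$-hard [1], but there the quantifier ranges over infinite timed words. Here all runs are finite.

We use several known ideas. Keeping a register in the offset between two clocks is standard, see [8]. The map of Section 4 and its self-similarity are due to Boshernitzan and Kornfeld [6] and Bruin and Troubetzkoy [7]. The notion of a heavy point comes from dynamics, see Ralston [13]. Recurring computations as a source of $\Sigma^1_1$-hardness go back to Harel, Pnueli and Stavi [10].

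## 2 Definitions

Fix finite sets of *clocks* and *parameters*. A *guard* is a conjunction of constraints $x\bowtie c$, where $x$ is a clock, $c$ is a nonnegative integer or a parameter, and ${\bowtie}\in\{<,\le,=,\ge,>\}$.

**Definition 1 (Parametric Timed Automaton).** A *parametric timed automaton* (PTA) consists of a finite set of locations, an initial location, a set of accepting locations, and finitely many transitions between locations. Each transition carries a guard and a set of clocks to reset.

A *valuation* $\gamma$ assigns a nonnegative real to each parameter. A run under $\gamma$ starts in the initial location with all clocks at zero. It alternates delays, which add the same nonnegative real to all clocks, with transitions whose guards hold and which set their reset clocks to zero. We call $\gamma$ *safe* if no run ends with a transition into an accepting location. As observed in [5], invariants and input letters make no difference to this question, so we omit them.

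**Problem 1 (Real Safety Problem for PTA).** Given a PTA, does it have a safe valuation?

As an example, consider two transmitters with periods $p>0$ and $1$. We model them by one location with two loops, one resetting $x$ when $x=p$ and the other resetting $y$ when $y=1$. A transition with the guard $x=p\wedge y=1$ leads to an accepting location and represents a collision. The valuation is safe exactly when $p$ is irrational.

Recall that a set of integers is $\Sigma^1_1$ if it is defined by an existential quantifier over infinite sequences of integers, followed by an arithmetical formula [14]. Completeness refers to computable many-one reductions.

**Proposition 1.** *The real safety problem is in $\Sigma^1_1$. It is decidable for PTA with one clock.*

*Proof.* The valuations under which a given finite sequence of transitions can be executed form a rational polyhedron, possibly with strict inequalities. It is computed by eliminating the delays. Hence "$\gamma$ is safe" is an arithmetical property of rapidly converging rational approximations of $\gamma$, which gives the first claim.

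With one clock, applying an increasing bijection of $\mathbb R_{\ge0}$ to all clock values and bounds maps runs to runs. Safety therefore depends only on how the parameters are ordered among themselves, $0$ and the constants. There are finitely many such orderings, each has a rational representative, and safety of a rational valuation is decidable [1]. ∎

## 3 Multiplication with One Parametric Clock

We first replace the clocks by a more convenient device. A *checker* over real variables $\xi=(\xi_1,\dots,\xi_n)$ is a finite nondeterministic program with one real register $r$, initially $0$. Its instructions are

- $r:=r+f$, where $f$ is an integer combination of $1,\xi_1,\dots,\xi_n$;
- **assume** $r\bowtie0$, which blocks the run if the comparison fails;
- **alarm**.

A comparison $r\bowtie f$ is made by subtracting $f$ and adding it back. Put $\|\xi\|=\max(1,|\xi_1|,\dots,|\xi_n|)$.

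**Definition 2.** A set $X\subseteq\mathbb R^n$ is *checkable* if there are a checker and an integer $C$ such that

1. for $\xi\in X$, no run raises the alarm, and
2. for $\xi\notin X$, some run raises the alarm and satisfies $|r|\le C\|\xi\|$ throughout.

A set is *enforceable* if it is a coordinate projection of a checkable set.

Suppose that $X$ is checkable and that a second checker satisfies both conditions for a set $X'$, at least at the points of $X$. A nondeterministic choice between the two checkers shows that $X\cap X'$ is checkable. We may thus impose constraints one after another, each time assuming the earlier ones. In particular, enforceable relations are closed under conjunction and existential quantification. Linear equations and inequalities with integer coefficients are clearly checkable.

**Lemma 1.** *From a checker and a constant $C$ for $X\subseteq\mathbb R^n$, one can compute a PTA with a parametric clock $x$, a nonparametric clock $y$ and parameters $p_i,\bar p_i$ for $0\le i\le n$, whose safe valuations are exactly*
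$$p_i=1+u\xi_i,\qquad \bar p_i=1-u\xi_i,$$
*where $\xi_0=1$, $\xi\in X$ and $0<u\le 1/\|\xi\|$.*

*Proof.* At time zero the automaton chooses one of several branches. For each $i$, one branch resets $x$ at $x=p_i$ and then accepts at $x=\bar p_i$ if $y<2$ or $y>2$. Another branch accepts at $x=p_0\wedge y\le1$. None of these branches accepts iff $p_i+\bar p_i=2$ for all $i$ and $p_0>1$. This means that the valuation has the stated form for some $\xi\in\mathbb R^n$, the bound on $u$ being due to the nonnegativity of parameters.

The last branch simulates the checker. Split every update into steps $\pm\xi_i$ and enlarge $C$ accordingly. The locations store an integer $j$ with $|j|\le C+1$, and between instructions we maintain
$$x=0,\qquad 0\le y<1,\qquad ur=j+y .$$
Every instruction starts with the guard $x=0$. The sign of $r$ is determined by $j$ and by whether $y=0$, and the alarm is an accepting location.

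To add $\xi_i$, we decrement $j$ and wait. While waiting, a transition with the guard $y=1$ resets $y$ and increments $j$. The waiting ends with the guard $x=p_i\wedge y<1$ and a reset of $x$. A run that misses a reset of $y$ is stuck. Otherwise $j+y$ changes by $p_i-1=u\xi_i$. To subtract $\xi_i$, we use $\bar p_i$ instead.

Every accepting run of this branch yields an alarm. Conversely, all runs of the checker with $|r|\le C\|\xi\|$ are simulated, since they satisfy $|ur|\le C$. ∎

Let $\mathrm{Loop}(f_1,\dots,f_d)$ be the program that adds any finite sequence of the values $\pm f_i$. If such a sequence leads from $r$ to $r'$, it can be reordered so that the register stays within $\max_i|f_i|$ of the interval between $r$ and $r'$. It suffices to take a remaining positive step when the register is below $r'$, a remaining negative step when it is above $r'$, and any remaining step when it equals $r'$.

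The following program, $\mathrm{Transfer}_{\bowtie}(g_1,\dots,g_d;h_1,\dots,h_d)$, is our main tool:

> $\mathrm{Loop}(h_1-g_1,\dots,h_d-g_d)$; **assume** $r\bowtie0$; $\mathrm{Loop}(h_1,\dots,h_d)$; **assume** $r=0$; **alarm**.

**Lemma 2.** *Suppose that the $2d$ numbers $g_i,h_i$ are linearly independent over $\mathbb Q$. Started from $r=\sum m_ig_i$ with $m_i\in\mathbb Z$, the program can raise the alarm iff $\sum m_ih_i\bowtie0$. In that case it can do so with*
$$|r|\le\max\Big(\Big|\sum m_ig_i\Big|,\Big|\sum m_ih_i\Big|\Big)+2\max_i\max(|g_i|,|h_i|).$$

*Proof.* Suppose the first loop adds $\sum n_i(h_i-g_i)$. The coefficient of $g_i$ in the final register value is then $m_i-n_i$, so the zero test forces $n_i=m_i$ for all $i$. The value tested between the loops is therefore $\sum m_ih_i$. The converse is immediate, and reordering the steps gives the bound. ∎

**Lemma 3.** *Let $G$ be the set of triples $(a,b,c)$ of positive reals such that $1,a,b,c$ are linearly independent over $\mathbb Q$ and $c=ab$. Then $G$ is checkable.*

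*Proof.* Positivity is a linear constraint. To check independence, choose a sign for each of $1,a,b,c$, add a nonempty sequence of these four signed numbers, and raise the alarm if $r=0$. Reordering keeps $|r|\le\|\xi\|$.

Assume now positivity and independence. The last checker runs $\mathrm{Loop}(1,a)$. It then either assumes $r>0$ and runs $\mathrm{Transfer}_<(1,a;b,c)$, or assumes $r<0$ and runs $\mathrm{Transfer}_>(1,a;b,c)$. By Lemma 2, it can raise the alarm iff
$$(ma-n)(mc-nb)<0\quad\text{for some } m,n\in\mathbb Z .$$
This is impossible if $c=ab$.

Otherwise put $a^*=c/b\ne a$. Let $m\ge1$ be least such that some integer lies strictly between $ma$ and $ma^*$, and let $n$ be the least such integer. By minimality $(m-1)|a-a^*|\le1$, so $m|a-a^*|\le1+\max(a,a^*)$.

- If $a<a^*$, then $0<n-ma\le1$ and $0<mc-nb\le b+c$.
- If $a^*<a$, then $0<ma-n\le1+a$ and $0<nb-mc\le b$.

In both cases the alarm can be raised with $|r|\le4\|\xi\|$. ∎

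We can now remove the independence condition.

**Theorem 1.** *The solution set of any finite system of polynomial equations and inequalities with integer coefficients is enforceable.*

*Proof.* It suffices to enforce $\zeta=\alpha\beta$. We require $(a_i,b_j,c_{ij})\in G$ for $i,j\in\{1,2\}$, together with
$$\alpha=a_1-a_2,\qquad\beta=b_1-b_2,\qquad\zeta=c_{11}-c_{12}-c_{21}+c_{22}.$$
These constraints imply $\zeta=\alpha\beta$. Conversely, if $\zeta=\alpha\beta$, they are satisfied by choosing $a_2,b_2$ large and algebraically independent over $\mathbb Q(\alpha,\beta)$. ∎

In particular, any real algebraic number can be fixed as the value of an auxiliary variable.

## 4 A Cantor Set with One Parametric Clock

To encode infinite computations, we need a constraint on all the digits of a number at once. Fix an integer $k\ge10^4$ and consider the polynomial
$$Z^3-Z^2-kZ+1 .$$
It is irreducible, since $\pm1$ are not roots. Its signs at $-99$, $0$, $1/k$ and $1$ show that it has three real roots
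$$\mu<-99,\qquad 0<\theta<1/k,\qquad\lambda>1 .$$
Put $s=-\mu$. Then $k=s^2+s-1/s$, so $\theta<1/s^2$. We write $v\mapsto v'$ for the embedding of $\mathbb Q(\theta)$ into $\mathbb R$ that sends $\theta$ to $\mu$. The goal of this section is to enforce
$$K=\Big\{\sum_{n\ge1}\varepsilon_n\theta^n \;:\; \varepsilon_n\in\{0,1\}\Big\}.$$

*Heavy Points.* Define $T:[0,1)\to[0,1)$ by
$$T(v)=\begin{cases}v-\theta&\text{if }\theta\le v,\\ v-\theta^2&\text{if }\theta^2\le v<\theta,\\ v+1-\theta^2&\text{if }v<\theta^2 .\end{cases}$$
For every $\rho\in[0,1)$, even a transcendental one, the displacement $\rho-T^i(\rho)$ lies in $\mathbb Z[\theta]$. We call its conjugate $(\rho-T^i(\rho))'$ the *height* after $i$ steps. The three branches of $T$ change the height by $\mu$, $\mu^2$ and $\mu^2-1$, respectively. The point $\rho$ is *heavy* if all its heights are nonnegative.

**Lemma 4.** *The set of heavy points is enforceable.*

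*Proof.* Let $t=2^{1/5}$. The degree of $\mathbb Q(\theta,\mu)$ divides $6$, so this field does not contain $t$. Hence $1,\theta,\theta^2,t,t\mu,t\mu^2$ are linearly independent over $\mathbb Q$. Fix auxiliary variables to the last five values by Theorem 1, and require $0\le\rho<1$.

The checker adds $\rho$, applies $T$ to the register any number $i$ of times, and subtracts $\rho$. It then runs $\mathrm{Transfer}_>(1,\theta,\theta^2;t,t\mu,t\mu^2)$. By Lemma 2, it can raise the alarm iff $t\,(T^i(\rho)-\rho)'>0$ for some $i$, that is, iff some height is negative. The first negative height is at least $\mu$. For that $i$, the transferred value is at most $|t\mu|\le\|\xi\|$, which gives the required bound on the register. ∎

*Digits of Heavy Points.* The *digits* of $\rho\in[0,1)$ are the nonnegative integers $b_1,b_2,\dots$ determined successively by
$$0\le\rho-\sum_{i\le n}b_i\theta^i<\theta^n .$$
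Put $H_n=\sum_{i\le n}b_i\mu^i$.

**Lemma 5.** *Let $0\le\rho<\theta$.*

1. *If $\rho$ is heavy, then $H_n\ge0$ for all $n$.*
2. *If $H_n\ge s^n$ for all odd $n\ge3$, then $\rho$ is heavy.*

*Proof (Idea).* The first-return map of $T$ on $[0,\theta)$ is a copy of $T$ scaled by $\theta$. The orbit of $\rho$ therefore removes its digits one after another, so every $H_n$ is a height. While it subtracts one copy of $\theta^n$, the change of height stays between $\mu^{n-1}$ and $\mu^n$. The complete proof is in Appendix A. ∎

As $\mu$ is negative, heaviness says roughly that each digit at an odd position is at most $1/s$ times the digit before it. Placing about $7s$ at the even positions thus bounds the odd digits by about $7$.

**Theorem 2.** *The set $K$ is enforceable.*

*Proof.* Put
$$\omega=\max K=\frac{\theta}{1-\theta},\qquad m=\lceil7s\rceil,\qquad c=m(\theta^2+\theta^4+\cdots).$$
We claim that $\kappa\in[0,\omega]$ belongs to $K$ iff all eight numbers
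$$\rho=c+j\theta^e\hat\kappa,\qquad j\in\{1,5\},\quad e\in\{1,2\},\quad\hat\kappa\in\{\kappa,\ \omega-\kappa\},$$
are heavy. The theorem then follows from Theorem 1 and Lemma 4.

We need two estimates. First, $m+5\le8s$ and $8s\omega<0.1$. Hence the eight numbers lie in $[0,\theta)$, and any sequence of integers in $[0,m+5]$ is the digit sequence of its sum. Second, let $n\ge3$ be odd, let $b_1,\dots,b_{n-1}\le m+5$, and let $b_{n-1}\ge m$. Then
$$\Big|\frac{H_n}{s^n}-(7-b_n)\Big|\le\frac6s+\sum_{i\ge2}\frac{8s}{s^i}<1. \tag{1}$$

Suppose $\kappa\in K$. Then $\omega-\kappa\in K$ too. Each of the eight numbers has digits in $[m,m+5]$ at even positions and in $[0,5]$ at odd positions. By (1) and Lemma 5, it is heavy.

Suppose $\kappa\notin K$. Then $\kappa$ lies in a gap of $K$, which means that
$$\kappa=\sum_{i<N}\varepsilon_i\theta^i+v\theta^N\qquad\text{with } N\ge1,\ \varepsilon_i\in\{0,1\},\ \omega<v<1 .$$
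The number $\omega-\kappa$ has the same form, with $1+\omega-v$ in place of $v$. Choose $\hat\kappa$ so that its coefficient of $\theta^N$ is at most $0.6$. With $M=N+1$ and $\varepsilon_N=0$, we can write
$$\hat\kappa=\sum_{i<M}\varepsilon_i\theta^i+\delta\theta^M,\qquad\varepsilon_i\in\{0,1\},\quad 1+\omega<\delta\le0.6/\theta .$$
If $\delta<1.6$, set $\varepsilon_M=1$ and replace $(M,\delta)$ by $(M+1,(\delta-1)/\theta)$. This preserves the displayed form and multiplies $\delta-(1+\omega)$ by $1/\theta$. After finitely many repetitions we have $\delta\ge1.6$.

Take $j=5$ if $\delta<8$ and $j=1$ otherwise, so that $8\le j\delta\le0.6/\theta$. Take $e$ such that $n=M+e$ is odd. Then
$$\rho=\sum_{i<n}b_i\theta^i+(j\delta+\tau)\theta^n,\qquad 0<\tau<0.1,$$
where $b_i\in[m,m+5]$ for even $i$ and $b_i\in[0,5]$ for odd $i$. The last term is less than $0.7\,\theta^{n-1}$, so $b_1,\dots,b_{n-1}$ are the first digits of $\rho$. The next digit is $\lfloor j\delta+\tau\rfloor\ge8$. By (1) we get $H_n<0$, and $\rho$ is not heavy by Lemma 5. ∎

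## 5 High Undecidability for Two Clocks

We reduce from a recurrence problem. A *nondeterministic counter machine* has finitely many states, nonnegative counters $c_1,\dots,c_d$, and finitely many instructions leading from state to state. An instruction increments a counter, decrements a positive counter, or tests that a counter is zero. One instruction is *marked*. A computation is *recurring* if it executes the marked instruction infinitely often. On input $e$, the machine starts in a state $q_0$ with $c_1=e$ and all other counters zero.

There is a fixed machine $\mathcal M$ for which the set of inputs with a recurring computation is $\Sigma^1_1$-complete (cf. [10]). Indeed, by Kleene's normal form [14], a $\Sigma^1_1$-complete set can be written as
$$\{e:\exists f\in\mathbb N^{\mathbb N}\ \forall n\ \ R(e,\langle f(0),\dots,f(n)\rangle)\}$$
with $R$ decidable. The machine repeatedly guesses the next value of $f$ by an increment loop and evaluates $R$, which counter machines can do [12]. It executes the marked instruction if $R$ holds, and blocks otherwise.

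Assign distinct odd primes $\pi_1,\dots,\pi_d$ to the counters of $\mathcal M$. Choose $k\ge10^4$ so that $k-1$ exceeds the number of instructions and all the numbers $\pi_i(\pi_i!)^2$.

*Sets as Numbers.* For a set $S$ of positive integers, let $S(n)$ be its indicator function and put
$$[S]=\sum_{n\in S}\theta^n,\qquad aS=\{an:n\in S\}.$$
The numbers $[S]$ are exactly the elements of $K$, so Theorem 2 gives us variables that range over sets. Since $\theta<1/k$, small coefficients cause no carries:
$$\text{if } d_n\in\mathbb Z,\ |d_n|<k\text{ for all } n,\text{ and }\sum_n d_n\theta^n=0,\text{ then all } d_n=0. \tag{2}$$
A product of two series may have unbounded coefficients, so we first restrict the sets. Call $S$ *sparse* if each of its elements is at least twice the preceding one.

**Lemma 6.** *The set $\{[S]:S\text{ is sparse}\}$ is enforceable.*

*Proof.* We show that $S$ is sparse iff there are sets $U,V,Y$ with
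$$[S]^2=[Y]+2[U],\qquad [S]-[Y]=(1-\theta)[V].$$
If $S$ is sparse, the sums of two distinct elements of $S$ are pairwise different, and the integer intervals $[n,2n)$ for $n\in S$ are disjoint. Take for $U$ the set of these sums, for $V$ the union of these intervals, and $Y=2S$.

Conversely, suppose the equations hold. By (2), the second one gives
$$|S\cap[1,n]|-|Y\cap[1,n]|=V(n)\le1\qquad\text{for all } n. \tag{3}$$
Let $r_n$ be the number of ordered pairs from $S$ with sum $n$, and put $d_n=r_n-Y(n)-2U(n)$. The first equation says $\sum d_n\theta^n=0$. We prove $d_N=0$ by induction on $N$.

Assume $d_n=0$ for all $n<N$. As $r_n$ is odd exactly when $n\in2S$, the sets $Y$ and $2S$ agree below $N$. Let $n_1<n_2<\cdots$ enumerate $S$. If $n_{i+1}<N$, then by (3) the set $Y$ has at least $i$ elements up to $n_{i+1}$, so $2n_i\le n_{i+1}$. Thus $S$ is sparse below $N$ and has at most one element in $[N/2,N)$.

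For $j\ge1$, the larger member of a pair with sum $N+j$ lies in $[N/2,N+j)$, which leaves at most $j+1$ possibilities. Hence $|d_{N+j}|\le2j+2$, and
$$|d_N|\le\sum_{j\ge1}(2j+2)\theta^j<1 .$$
This completes the induction, and shows that $S$ is sparse below every $N$. ∎

**Lemma 7.** *Let $a$ be a product of primes from $\{2,\pi_1,\dots,\pi_d\}$, with repetitions allowed. The relation $\{([S],[aS]):S\text{ is sparse}\}$ is enforceable.*

*Proof.* If $S$ is sparse then so is $\pi S$, so it suffices to treat a prime $a=\pi$. We enforce sparseness of $S$ by Lemma 6. Let $r_n$ count the ordered $\pi$-tuples from $S$ with sum $n$.

The largest of $i$ summands with sum $n$ lies in $[n/i,n]$, an interval containing at most $i$ elements of $S$. Choosing the summands in decreasing order and then permuting them gives $r_n\le D$, where $D=(\pi!)^2$. Moreover, the Frobenius identity $F(Z)^\pi\equiv F(Z^\pi)\pmod\pi$ for integer power series gives $r_n\equiv(\pi S)(n)\pmod\pi$.

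We require sets $U_1,\dots,U_D$ with
$$[S]^\pi=[Y]+\pi\big([U_1]+\dots+[U_D]\big).$$
By (2) and the choice of $k$, this holds iff $r_n=Y(n)+\pi\sum_iU_i(n)$ for all $n$. Such sets $U_i$ exist iff $Y=\pi S$. ∎

**Lemma 8.** *The set $\{[S]:S\text{ is sparse and infinite}\}$ is enforceable.*

*Proof.* Enforce that $S$ is sparse. Consider the checker that adds $[S]$, runs $\mathrm{Loop}(1,\theta,\theta^2)$ and raises the alarm if $r=0$. It checks that $[S]\notin\mathbb Z[\theta]$, which excludes all finite sets.

To see that it excludes no infinite sparse set, we use the usual norm argument for Pisot numbers. Let $S=\{n_1<n_2<\cdots\}$ and suppose $[S]\in\mathbb Z[\theta]$. Since $\theta^{-1}=k+\theta-\theta^2$, the numbers
$$\alpha_i=\theta^{-n_i}\Big([S]-\sum_{j\le i}\theta^{n_j}\Big)$$
belong to $\mathbb Z[\theta]$. They are positive, and they tend to $0$ because $n_{i+1}-n_i\to\infty$. Their other two conjugates are bounded, because $|\mu|>1$ and $\lambda>1$. Their norms are therefore nonzero integers tending to $0$, a contradiction. ∎

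*Encoding of the Machine.* Let $P$ be a power of two with $P\ge2\max_i\pi_i$. We encode the counters after $t$ steps by the integer $g_t=P^t\prod_i\pi_i^{c_i}$, so that $g_0=\pi_1^e$. An instruction $I$ on the counter $c_i$ multiplies the code by $a_I/b_I\ge2$, where
$$(a_I,b_I)=\begin{cases}(P\pi_i,1)&\text{for an increment,}\\(P,\pi_i)&\text{for a decrement,}\\(P,1)&\text{for a zero test.}\end{cases}$$
For each $I$ we use two sparse sets. The set $S_I$ is meant to hold the codes at which $I$ is executed, and $U_I$ the codes that it produces. With one more variable $\iota$, we impose the following constraints.

- **(C1)** $a_IS_I=b_IU_I$ for every $I$.
- **(C2)** $[S_I]+\theta^{\pi_i}/(1-\theta^{\pi_i})\in K$ whenever $I$ tests $c_i$ for zero.
- **(C3)** $\sum_I[S_I]\in K$.
- **(C4)** For every state $q$, the difference $\sum_{I\text{ leaves }q}[S_I]-\sum_{I\text{ enters }q}[U_I]$ equals $\iota$ if $q=q_0$, and $0$ otherwise.
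- **(C5)** $S_I$ is infinite for the marked instruction $I$.

They are enforceable by Theorems 1 and 2 and Lemmas 6–8, and they do not depend on $e$.

**Lemma 9.** *The machine $\mathcal M$ has a recurring computation on input $e$ iff (C1)–(C5) have a solution with $\iota=\theta^{g_0}$.*

*Proof.* The codes along a computation form a sparse set. If the computation is recurring, the intended sets satisfy all the constraints.

Conversely, take a solution. By (2), the constraints (C2)–(C4) can be read coefficient by coefficient. Thus (C3) says that the sets $S_I$ are disjoint, and (C2) says that a zero test on $c_i$ is assigned no multiple of $\pi_i$.

Let $S=\bigcup_I S_I$, and define the *successor* of $g\in S_I$ to be $a_Ig/b_I$. By (C1), it is an integer in $U_I$. By (C4), it then belongs to $S_J$ for an instruction $J$ that leaves the state entered by $I$. Also by (C4), $g_0\in S_I$ for some $I$ leaving $q_0$.

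Taking successors from $g_0$ therefore gives an infinite sequence $g_0<g_1<\cdots$ in $S$, along an infinite path of instructions. The exponents of the primes $\pi_i$ change as the counters do. Each decrement is enabled because the successor is an integer, and each zero test is enabled by (C2). So the path is a computation on input $e$.

Finally, by (C4), every element of $S$ other than $g_0$ lies in some $U_I$. By (C1), it is the successor of a smaller element of $S$. Induction gives $S=\{g_0,g_1,\dots\}$, and so (C5) says that the computation is recurring. ∎

This brings us to the main result.

**Theorem 3.** *The real safety problem is $\Sigma^1_1$-complete. There is a constant $N$ such that it is $\Sigma^1_1$-hard already for PTA with one parametric clock, one nonparametric clock and $N$ parameters.*

*Proof.* Membership is Proposition 1. For hardness, fix a checkable set whose projection is the solution set of (C1)–(C5), with variables for $\theta$ and $\theta^2$ among its coordinates. Given $e$, use the minimal polynomial of $\theta$ to compute integers $m_0,m_1,m_2$ with
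$$\theta^{g_0}=m_0+m_1\theta+m_2\theta^2 .$$
Add the linear constraint $\iota=m_0+m_1\theta+m_2\theta^2$. This needs no new variable, and a checker and its constant $C$ are computable from $e$. By Lemma 9, the resulting checkable set is nonempty iff $\mathcal M$ has a recurring computation on $e$. Lemma 1 turns it into the required PTA. ∎

By Lemma 1, hardness also holds when all parameters are confined to $[0,2]$.

**Corollary 1.** *There is a PTA with one parametric and one nonparametric clock that has a safe real valuation, but no safe valuation whose values are all hyperarithmetical. In particular, it has no rational, algebraic or computable safe valuation.*

*Proof.* By a theorem of Kleene [14], the class $\Pi^1_1$ is closed under existential quantification over hyperarithmetical sequences. If no such PTA existed, the real safety problem for these automata would thus be in $\Pi^1_1$. No $\Sigma^1_1$-complete set is in $\Pi^1_1$. ∎

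## 6 Conclusion

With real parameters, the quantifier alternation in the safety problem separates it sharply from reachability. Reachability is recursively enumerable, whereas safety is $\Sigma^1_1$-complete. One nonparametric clock beside the parametric one already causes this, although the same automata have a decidable safety problem over the integers [5]. It follows that no sound proof system with mechanically checkable proofs can certify all the positive instances, or all the negative ones.

Our number of parameters is fixed but large, and we have not tried to minimise it. For integer parameters, Tan and Wang [15] pack many unknowns into two by Chinese remaindering. This does not apply to our construction, which needs many values that are linearly independent over $\mathbb Q$. We leave open the least number of real parameters for which two-clock safety is $\Sigma^1_1$-complete.

## A Appendix: Proof of Lemma 5

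**Lemma 5.** *Let $0\le\rho<\theta$. If $\rho$ is heavy, then $H_n\ge0$ for all $n$. If $H_n\ge s^n$ for all odd $n\ge3$, then $\rho$ is heavy.*

*Proof.* Name the branches of $T$ by the letters $\mathtt a,\mathtt b,\mathtt c$, in the order of its definition. A point *follows* a word if its orbit begins with these branches. Define words by $W_1=\mathtt a$, $W_2=\mathtt b$, $Z_0=\mathtt c$ and, for $n\ge0$,
$$W_{n+3}=Z_nW_{n+1}^{\,k},\qquad Z_{n+1}=Z_nW_{n+1}^{\,k-1}.$$

We first prove the following two statements.

- Every $v\in[\theta^n,\theta^{n-1})$ follows $W_n$ and arrives at $v-\theta^n$.
- Every $v\in[0,\theta^{n+2})$ follows $Z_n$ and arrives at $v+\theta^n-\theta^{n+2}$.

For $W_1$, $W_2$ and $Z_0$ this is the definition of $T$. Assume the statements for $W_{n+1}$ and $Z_n$, and let $0\le v<\theta^{n+2}$. Since $1=k\theta+\theta^2-\theta^3$, the word $Z_n$ takes $v$ to
$$v+\theta^n-\theta^{n+2}=v-\theta^{n+3}+k\theta^{n+1}<\theta^n .$$
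From there, the orbit follows $W_{n+1}$ and loses $\theta^{n+1}$ as long as its value is at least $\theta^{n+1}$. If $v\ge\theta^{n+3}$, then $k$ repetitions lead to $v-\theta^{n+3}$. If $v<\theta^{n+3}$, then $k-1$ repetitions lead to $v+\theta^{n+1}-\theta^{n+3}$. This proves the statements for $W_{n+3}$ and $Z_{n+1}$.

Let the height of a word be the sum of the height changes of its letters. By the statements above, $W_n$ has height $\mu^n$ and $Z_n$ has height $\mu^{n+2}-\mu^n$. Let $J_n$ be the closed interval with end points $\mu^{n-1}$ and $\mu^n$. As $\mu<-1$, we have $0\in J_n\subseteq J_{n+1}$.

We next show that every prefix of $W_n$ has its height in $J_n$. This is clear for $n=1,2$. Consider $W_{n+3}$. The prefixes of $Z_n$ have heights in $J_{n+2}\subseteq J_{n+3}$. For $n=0$ this is immediate, and for $n\ge1$ it holds because $Z_n$ is a prefix of $W_{n+2}$. Any other prefix of $W_{n+3}$ has height
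$$\mu^{n+2}-\mu^n+j\mu^{n+1}+\eta,\qquad 0\le j\le k-1,\quad\eta\in J_{n+1}.$$
Divide this by $\mu^{n+1}$. Since $\eta/\mu^{n+1}\in[1/\mu,1]$, the quotient lies in $[\mu,\ \mu-1/\mu+k]=[\mu,\mu^2]$. So the height lies in $J_{n+3}$, as claimed.

By the definition of its digits, $\rho$ follows $W_1^{b_1}\cdots W_n^{b_n}$ for every $n$. This word has height $H_n$, which proves the first part of the lemma.

For the second part, the hypothesis makes $H_n$ unbounded, so infinitely many digits are nonzero. Hence $W_1^{b_1}W_2^{b_2}\cdots$ describes the whole orbit. We have $b_1=0$, and $W_2$ is a single letter of positive height, so no negative height occurs within $W_1^{b_1}W_2^{b_2}$. For $n\ge3$, the heights reached within the factor $W_n^{b_n}$ have the form
$$H_{n-1}+j\mu^n+\eta,\qquad0\le j<b_n,\quad\eta\in J_n .$$
For odd $n$ this is at least $H_{n-1}+b_n\mu^n=H_n>0$. For even $n$ it is at least $H_{n-1}-s^{n-1}\ge0$. Thus $\rho$ is heavy. ∎
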